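# When Does Offline Meta-Training Settle? A Sharp Threshold Between the Behavior Policy and the Meta-Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

The offline Meta-RL method MerPO (Lin et al., 2022) alternates two steps. Each task optimizes a policy that is regularized toward its behavior policy with weight $\alpha$ and toward a shared meta-policy with weight $1-\alpha$. The meta-policy is then refit to the task policies. We ask for which $\alpha$ this feedback loop settles. For tabular tasks with discount $\gamma$ and KL-regularized values, the threshold is exactly $\alpha^*=(1+\gamma)/2$. For $\alpha\ge\alpha^*$, the loop converges geometrically to a unique meta-policy, at a rate independent of the numbers of states and tasks. For every $\alpha<\alpha^*$, there can be exponentially many fixed points, and finding an approximate one is PPAD-hard. Hardness holds with exact models, one common behavior policy, and constantly many tasks and actions. MerPO's practical objective reverses the behavior KL term and uses an ordinary critic. For that objective we prove hardness for every $\alpha\in(0,1)$ and every fixed rollout length.

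## 1 Introduction

Offline Meta-RL learns a meta-policy from the logged data of several tasks. In MerPO, a regularized actor-critic (RAC) balances each task's behavior policy against the current meta-policy. Lin et al. (2022) analyze one call of RAC with the meta-policy held fixed. Their safe-improvement theorem, stated for a total-variation regularizer, requires $\alpha<1/2$, and their experiments use $\alpha=0.4$.

During training, however, the meta-policy is built from the very policies that it regularizes. Lin et al. describe this interaction informally as positive feedback, with the behavior regularizer as a safeguard. The safeguard can fail. With $\alpha=0.4$ and $\gamma=0.99$, the exact iteration oscillates forever on two tasks with three states (Proposition 1). One might hope to repair this by damping or by a better solver, which leads to our question:

*How much weight must the behavior policy receive before a self-consistent meta-policy can be found efficiently, by any algorithm?*

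Our contributions are as follows.

(1) For RAC with KL-regularized values, we determine the exact threshold $\alpha^*=(1+\gamma)/2$. It is both the threshold for uniqueness and the threshold for tractability (Theorem 1). The whole range $\alpha\le1/2$ is on the hard side for every discount factor.

(2) For MerPO's practical objective, no $\alpha<1$ suffices. A conservative critic and model rollouts of fixed length do not help (Theorem 2).

(3) We locate the cause in the states on which the meta-policy is refit. For regularized values, refitting on the task policies' full occupancies solves the same instances in a linear number of rounds (Proposition 2).

## 2 Related Work

**Shared policies.** The closest algorithm is Distral (Teh et al., 2017). It alternates KL-regularized control with distillation on the task policies' own trajectories, and so ascends a joint objective. Proposition 2 is a quantitative form of that argument. Convergence analyses of gradient-based Meta-RL also rest on a single objective (Wang et al., 2020; Xu & Zhu, 2024; Beikmohammadi et al., 2026). It is known that mishandling the state distribution can destroy gradient structure (Czarnecki et al., 2019; Nota & Thomas, 2020). We know of no earlier threshold or hardness result for this loop.

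**Hard fixed points.** Stationary equilibria of general-sum stochastic games are PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023). Our tasks are separate single-agent MDPs, coupled only through a regularizer. Closest in form is the transition from contraction to PPAD-hardness in performative prediction (Anagnostides et al., 2026). There, a damped copy of an arbitrary hard map can be supplied as the distribution shift. Here the algorithm dictates the map, and the main work is to show that it can amplify signals all the way up to $\alpha^*$. We reduce from Pure-Circuit (Deligkas et al., 2022), and we use the standard idea of implementing its gates by thresholds.

## 3 Preliminaries

There are $N$ finite tasks $\mathcal M_n=(\mathcal S,\mathcal A,T_n,r_n,\mu_{0,n},\gamma)$ with $|r_n|\le R$ and $\gamma\in(0,1)$. The behavior policies satisfy $\pi_{\beta,n}\ge b>0$. Let $d_n^\pi$ be the normalized discounted state occupancy of $\pi$ in task $n$. The dataset of task $n$ has state marginal $d_n=d_n^{\pi_{\beta,n}}$.

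We assume exact models and tabular policies, and apply the regularizers state by state. Rescaling rewards sets MerPO's overall regularization weight $\lambda$ to $1$. Throughout, $\alpha\in(0,1)$ and $\kappa=1-\alpha$.

**Inner loop.** Fix a meta-policy $\pi_c$ with full support. In *soft RAC*, $\pi_n(\cdot|s)$ attains the maximum in

$$V_n(s)=\max_{p}\ \langle p,Q_n(s,\cdot)\rangle-\alpha\,\mathrm{KL}(p\,\|\,\pi_{\beta,n}(\cdot|s))-\kappa\,\mathrm{KL}(p\,\|\,\pi_c(\cdot|s)),\tag{1}$$

where $Q_n=r_n+\gamma T_nV_n$. Thus $\pi_n$ exactly maximizes the doubly regularized return.

In *practical RAC*, following Eq. (9) of Lin et al.,

$$\pi_n(\cdot|s)=\arg\max_p\ \langle p,\widehat Q_n(s,\cdot)\rangle-\alpha\,\mathrm{KL}(\pi_{\beta,n}(\cdot|s)\,\|\,p)-\kappa\,\mathrm{KL}(p\,\|\,\pi_c(\cdot|s)).\tag{2}$$

Unless stated otherwise, $\widehat Q_n$ is the ordinary action-value function $Q_n^{\pi_n}$.

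**Outer loop.** Given state distributions $\omega_n$, the meta-policy update minimizes $\sum_n\mathbb E_{\omega_n}\mathrm{KL}(\pi_n\|\pi_c)$, as in their Eq. (10). The solution is

$$\pi_c^+(\cdot|s)=\sum_n w_n(s)\,\pi_n(\cdot|s),\qquad w_n(s)=\frac{\omega_n(s)}{\sum_{n'}\omega_{n'}(s)}.\tag{3}$$

We consider three offline choices of weights.

- *Plain averaging:* $w_n=1/N$.
- *Dataset weights:* $\omega_n=d_n$.
- *$k$-step rollout weights:* $\omega_n=fd_n+(1-f)\rho_n$ with $f\in(0,1]$. Here $\rho_n$ is the law of a state reached from $d_n$ in at most $k$ steps of some policy.

We call $\pi_c$ **$\varepsilon$-stationary** if $\|\log\pi_c^+-\log\pi_c\|_\infty\le\varepsilon$ for some solution of the inner loop. We call it **stationary** if this holds with $\varepsilon=0$. Logarithms exclude nearly deterministic policies whose rare actions are still growing by large factors.

**Lemma 1.** *Let $G=(2R+\log(1/b))/(1-\gamma)$, $p_0=be^{-G/\alpha}$ and $\Pi_0=\{\pi:\pi\ge p_0\}$. In both versions of RAC, $\pi_c\in\Pi_0$ implies $\pi_n\in\Pi_0$. For fixed weights, a stationary meta-policy exists.*

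On the invariant set $\Pi_0$, logarithmic distance and maximum total-variation distance are equivalent up to factors depending only on $p_0$.

## 4 The Feedback Loop of Offline Meta-Training

### 4.1 Does the Loop Converge?

**Proposition 1.** *Take practical RAC with $\alpha=0.4$, $\gamma=0.99$, uniform behavior policies and plain averaging. There are two tasks with three states, two actions and rewards in $[-1,1]$ on which the loop, started from the uniform policy, does not converge.*

*Proof.* The states are $1$, $2$ and a zero-reward sink. In task $n$, state $3-n$ is absorbing, with reward $0.235$ for action $1$ and $-0.765$ for action $0$. State $n$ has zero reward. There, action $0$ leads to $3-n$ and action $1$ leads to the sink.

By symmetry, $\pi_c$ plays action $1$ with the same probability $p$ at states $1$ and $2$. Let $x$ and $x'$ be the corresponding probabilities of $\pi_n$ at $3-n$ and $n$. With $t=0.6\operatorname{logit}p$, the first-order conditions give

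$$F(x)=1+t,\qquad F(x')=99(0.765-x)+t,\qquad p^+=(x+x')/2,$$

where $F(x)=0.6\operatorname{logit}x+0.2\frac{2x-1}{x(1-x)}$. The function $F$ is increasing and satisfies $F(1-x)=-F(x)$. Also $F(2/3)<0.72$, $F(0.73)>1.06$, $F(0.81)<1.68$ and $3<F(0.9)<3.1$.

- If $p\in[0.4,0.5]$, then $t\in[-0.25,0]$, $x\in[2/3,0.73]$ and $x'\ge0.9$. Hence $p^+\in[0.78,0.87]$.
- If $p\in[0.78,0.87]$, then $t\in[0.75,1.15]$, $x\in[0.81,0.9]$ and $x'\le0.1$. Hence $p^+\in[0.4,0.5]$. ∎

### 4.2 A Sharp Threshold for the Behavior Weight

The next result shows that below the threshold, changing the iteration cannot help in general. In the hardness statements, tasks are given as explicit rational tables.

**Theorem 1.** *Consider soft RAC.*

*(a) Let $\alpha\ge(1+\gamma)/2$, with any fixed weights. There is a unique stationary meta-policy $\pi_c^*$. Starting from the uniform policy, the iterates satisfy*
$$\|\log\pi_c^{(t)}-\log\pi_c^*\|_\infty\le q^t\log(1/p_0),$$
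*where $q<1$ depends only on $p_0$.*

*(b) Fix rational $\gamma\in(0,1)$ and $\alpha\in(0,(1+\gamma)/2)$, and fix any $\varepsilon>0$. Use either plain averaging or dataset weights. Then finding an $\varepsilon$-stationary meta-policy is PPAD-hard, and some instances have $2^{\Omega(|\mathcal S|)}$ stationary meta-policies. Both claims hold with uniform initial states, a common behavior policy, and $N,|\mathcal A|,R,b$ depending only on $(\alpha,\gamma,\varepsilon)$.*

**Remark 1.** The threshold in (a) comes from a short Lipschitz estimate, and (b) shows that this estimate loses nothing. The mechanism is a chain of tasks in which one task's rare action is the next task's usual action. At a fixed point, each link multiplies a perturbation of $\log\pi_c$ by $-\kappa/\alpha$. An absorbing state contributes a factor $\gamma/(1-\gamma)$, and comparing two actions contributes a factor $2$. The total gain is

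$$\frac{2\gamma}{1-\gamma}\sum_{j\ge1}\Big(\frac{1-\alpha}{\alpha}\Big)^j,$$

which exceeds $1$ exactly when $\alpha<(1+\gamma)/2$.

**Remark 2.** The series diverges exactly when $\alpha\le1/2$. This range contains MerPO's fixed choice $0.4$ and its adaptive range $[0.1,0.5]$. At $\gamma=0.99$, a general guarantee requires $\alpha\ge0.995$.

### 4.3 Practical Implementation

Lin et al. reverse the behavior KL term to avoid estimating $\pi_{\beta,n}$. The resulting loop has no tractable range of $\alpha$.

**Theorem 2.** *Fix rational $\alpha,\gamma\in(0,1)$, an integer $k\ge0$, and constants $\varepsilon>0$, $f\in(0,1]$ and $B\ge0$. Finding an $\varepsilon$-stationary meta-policy for practical RAC is PPAD-hard, with three actions, a common behavior policy, and constant $N,R,b$. This holds for plain averaging, dataset weights and $k$-step rollout weights. It holds even if the solver may choose any critics with $\|\widehat Q_n-Q_n^{\pi_n}\|_\infty\le B$.*

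**Remark 3.** The allowance $B$ covers MerPO's conservative critic. With exact backups and $f<1$, the penalty in Eq. (8) of Lin et al., with coefficient $\beta$, changes each reward by at most $\beta\max\{1/f,1/(1-f)\}$.

### 4.4 Meta-Policy Update with Full Occupancies

**Proposition 2.** *Run soft RAC from the uniform policy with $\omega_n=d_n^{\pi_n}$, and suppose $\mu_{0,n}\ge\mu_{\min}>0$. For every $\alpha\in(0,1)$, at most $G/(2\kappa\mu_{\min}p_0^2\varepsilon^2)$ iterates fail to be $\varepsilon$-stationary for these weights.*

On the instances of Theorem 1(b), this bound is $O(|\mathcal S|)$. The occupancies can be computed from the task models, so the repair needs no interaction. It does change the fixed-point equation being solved.

## 5 Conclusion

With offline state weights, soft RAC guarantees a unique and efficiently computable meta-policy exactly when $\alpha\ge(1+\gamma)/2$. The practical objective is PPAD-hard for every $\alpha\in(0,1)$. These are worst-case statements about stationarity, and they do not preclude good returns on benchmarks. The constants in our constructions are large, and the tasks have different dynamics. The threshold for tasks with shared dynamics remains open.

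## A Preliminaries

Write $z=\log\pi_c$. We omit the state when it is clear.

### A.1 Optimality conditions

For soft RAC, put $g_n=r_n+\alpha\log\pi_{\beta,n}$. Then (1) is equivalent to

$$U_n=g_n+\kappa z+\gamma T_nV_n,\qquad V_n=\log\sum_ae^{U_n(a)},\qquad \pi_n=e^{U_n-V_n}.\tag{4}$$

For practical RAC the maximizer is interior, so for some multiplier $\mu$ and all $a$,

$$\widehat Q_n(a)+\alpha\frac{\pi_{\beta,n}(a)}{\pi_n(a)}-\kappa\log\frac{\pi_n(a)}{\pi_c(a)}=\mu\le\max_{a'}\widehat Q_n(a')+\alpha.\tag{5}$$

The inequality follows by averaging the equality over $a\sim\pi_n$.

*Proof of Lemma 1.* In soft RAC, playing the mode of $\pi_c$ costs at most $\log(1/b)$ in regularization. Therefore

$$-R-\log(1/b)\le(1-\gamma)V_n\le R,\tag{6}$$

and the entries of $Q_n$ differ by at most $G$. Hölder's inequality gives $\sum_a\pi_{\beta,n}(a)^\alpha\pi_c(a)^\kappa\le1$. Hence

$$\pi_n(a)\ge b^\alpha e^{-G}\pi_c(a)^\kappa=p_0^\alpha\,\pi_c(a)^\kappa.\tag{7}$$

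In practical RAC, if $\pi_n(a)\le\pi_c(a)$, then (5) gives $\pi_n(a)\ge\alpha b/(G+\alpha)\ge p_0$.

Existence follows from Brouwer's theorem. For soft RAC, apply it on $\Pi_0$. For practical RAC, apply it on $\Pi_0^{N+1}$ to the simultaneous updates (2) and (3). ∎

### A.2 Pure-Circuit

An instance consists of nodes and gates, with each node the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). Copying nodes through trees of PURIFY gates lets us assume that each node is an input of at most one gate.

Assign an affine form $\ell_v$ to each node $v$. For the output of a NOR gate with inputs $v',v''$, take $\ell_v(x)=\frac14-\frac12(x_{v'}+x_{v''})$. For the two outputs of a PURIFY gate with input $v'$, take $x_{v'}-\frac13$ and $x_{v'}-\frac23$. When all coordinates lie in $[-0.1,1.1]$, we have $|\ell_v|\le1$.

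**Lemma 2.** *Suppose all $x_v\in[-0.1,1.1]$, and*
$$\ell_v(x)\ge0.1\Rightarrow x_v\ge0.9,\qquad \ell_v(x)\le-0.1\Rightarrow x_v\le0.1.$$
*Reading $x_v\le0.1$ as $0$, $x_v\ge0.9$ as $1$, and other values as $\bot$ gives a solution.*

*Proof.* For NOR, two zeros give $\ell_v\ge0.15$, and a one gives $\ell_v\le-0.15$. For PURIFY, a pure input makes both forms exceed $0.2$ in magnitude, with the correct sign. For any input, either the first form is at least $1/6$ or the second is at most $-1/6$. ∎

### A.3 From networks to tasks

Both reductions use the following construction. A *network* is a bipartite directed graph of *cells* in which each cell feeds at most four others. Cell $X$ has a bias $\theta_X$ and two subprobability vectors $P_X^+,P_X^-$ on the cells that feed it.

Fix integers $K\ge1$ and $k\ge0$. Let $E$ be a large integer, and put $M=\log E$ and $m=E^{2K+1}$. All asymptotic notation refers to $E\to\infty$ with the other constants fixed. **It is uniform over circuits, states, tasks and $\varepsilon$-stationary policies.** At the end we fix $E$ as a sufficiently large constant.

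**Tasks and states.** There are $N=2m$ tasks in two teams of size $m$, and each team owns one side of the network. For every cell $X$ and every task $i$ in the *other* team, there is a state $(X,i)$, called a *copy* of $X$. Each copy is preceded by a line of $k$ delay states. There is also a sink. Initial states are uniform.

**Actions.** The actions are $0,\dots,K$ and $\star$. The common behavior policy gives each numbered action probability $b=1/(4m(K+1))$.

**Rewards and transitions.** We specify $g_n$, which for practical RAC means $r_n$. Actions not declared *allowed* are *forbidden* and have $g_n=-M^2$. In particular, $\star$ is forbidden at the copies and the sink. We round each $r_n$ to an integer, which changes $g_n$ by $O(1)$.

- Task $i$ is the *reader* at $(X,i)$, where all of its actions are self-loops. Along the preceding delay line, all of its actions advance with zero reward.
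- Some tasks of the team owning $X$ are *writers*, and each has the same specification at every copy of $X$. Writer $n$ has two allowed actions $a^+$ and $a^-$. Action $a^\pm$ enters the line of $(Y,n)$ with probability $P_X^\pm(Y)$, or enters $(Y,n)$ itself if $k=0$. The remaining probability, and all forbidden actions, lead to the sink.
- In every other case a task is *idle*. Only action $0$ is allowed, with $g_n=0$, and all actions lead to the sink.

Let $V_n$ be the soft or ordinary value, as appropriate. Define *outputs* and *inputs* by

$$y_{X,i}=\frac{\gamma^{k+1}V_i(X,i)}{M},\qquad I_{X,n}=\theta_X+\sum_Y\big(P_X^+(Y)-P_X^-(Y)\big)y_{Y,n}.$$

**Lemma 3.** *For all three offline weightings, $w_n(s)=\Theta(1/N)$ at every copy $s$.*

*Proof.* This is immediate for plain averaging, and dataset weights are the case $f=1$ of rollout weights. We always have $\omega_n(s)\ge f(1-\gamma)/|\mathcal S|$.

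If $n$ is not the reader at $s$, no transition of task $n$ enters $s$. Then $\omega_n(s)\le1/|\mathcal S|$.

If $n$ is the reader, a rollout of at most $k$ steps that ends at $s$ must start at $s$ or in its line. A behavior trajectory starts in this set with probability $(k+1)/|\mathcal S|$. Otherwise it can enter only by starting at one of at most $4m$ writer states and playing an allowed action. This has probability at most $8mb/|\mathcal S|\le1/|\mathcal S|$. Thus $\omega_n(s)\le(k+2)/|\mathcal S|$. ∎

In particular, idle tasks have total weight $\Omega(1)$ at every copy and at the sink.

## B Proof of Theorem 1

### B.1 Convergence at and above the threshold

Take two meta-policies in $\Pi_0$, and let $\Delta=\|z-z'\|_\infty\le\Delta_0:=\log(1/p_0)$. By (4), $D=U_n'-U_n$ satisfies $\|D\|_\infty\le\kappa\Delta+\gamma\|D\|_\infty$. Since $\kappa\le(1-\gamma)/2$, we get $\|D\|_\infty\le\Delta/2$. Using $\pi_n(a)\ge p_0$,

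$$\log\frac{\pi_n(a)}{\pi_n'(a)}=\log\sum_{a'}\pi_n(a')e^{D(a')-D(a)}\le\phi(\Delta):=\log\big(p_0+(1-p_0)e^\Delta\big).$$

The function $\phi$ is convex and $\phi(0)=0$. So $\phi(\Delta)\le q\Delta$ with $q=\phi(\Delta_0)/\Delta_0<1$. The reverse ratio obeys the same bound, and averaging with fixed weights preserves bounds on ratios. The loop is therefore a $q$-contraction on $\Pi_0$.

By (7), every stationary policy lies in $\Pi_0$, and so does the uniform policy. This proves (a).

### B.2 Two kinds of cells

For (b), use Appendix A.3 with $k=0$, and put

$$\Gamma_j=\frac{\gamma}{1-\gamma}\sum_{i=1}^j\Big(\frac\kappa\alpha\Big)^i,\qquad \eta=\frac{\alpha^K}{3K}.$$

A constant $u\in(0,\eta)$ will be chosen later.

**Switch cell.** All $m$ owners are writers, with $a^-=0$, $a^+=1$, $g(0)=0$ and $g(1)=M\theta_X$. The reader is allowed actions $0$ and $1$, with $g(0)=0$ and $g(1)=Mu(1-\gamma)/\gamma$.

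**Linear cell.** For $j=1,\dots,K$, exactly $E^{2(K+1-j)}$ owners are writers of *rank* $j$. The other owners are idle. Rank $j$ thus has total weight $\Theta(e^{(1-2j)M})$.

Let $\sigma_j=(-1)^{K-j}$. Rank $j$ is allowed actions $j-1$ and $j$, with

$$g(j-1)=0,\qquad g(j)=M(2\kappa-1+\sigma_j\theta_X).$$

Its action $a^+$ is $j$ if $\sigma_j=1$, and $j-1$ otherwise. The reader is allowed only action $K$, with $g(K)=2K\kappa M$.

Fix an $\varepsilon$-stationary meta-policy.

**Lemma 4.** *(i) At every state, $z(0)=O(1)$. Values at the sink are $O(1)$. At every copy of a switch cell,*

$$y=\max\Big\{0,\ u+\frac{\gamma\kappa}{1-\gamma}\cdot\frac{z(1)}M\Big\}+o(1)\ \in\ [-o(1),\,u+o(1)].\tag{8}$$

*(ii) Suppose all outputs feeding $X$ have magnitude at most $1$. Then at each copy of $X$, every task gives its forbidden actions probability at most $e^{-M^2+O(M)}$.*

*Proof.* (i) Since $z\le0$, an idle task has $\pi_n(0)\ge e^{\kappa z(0)}/|\mathcal A|$. Stationarity gives $z(0)\ge\kappa z(0)-O(1)$, so $z(0)=O(1)$. At an absorbing state,

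$$(1-\gamma)V=\log\sum_ae^{g(a)+\kappa z(a)}.\tag{9}$$

This gives the other two claims.

(ii) For a writer, $g+\gamma TV$ is $O(M)$ on allowed actions and $-M^2+O(1)$ on the others. So an allowed action has $\pi_n(a)\ge e^{\kappa z(a)-O(M)}$. Since $w_n\ge e^{-O(M)}$, stationarity gives $z(a)\ge-O(M)$. Every action allowed for some task at the copy is allowed for some writer. The claim now follows from (4). ∎

Call $X$ *in range* if the hypothesis of (ii) holds and $|I_{X,n}|\le\eta$ for all its writers.

**Lemma 5.** *If a linear cell $X$ is in range, then $y_{X,i}=\Gamma_K\bar I+o(1)$ for all $i$. Here $\bar I$ lies between the smallest and largest writer inputs and does not depend on $i$.*

*Proof.* Fix a copy and put $h_j=z(j)/M+2j$, so $h_0=o(1)$. By (4) and Lemma 4, a writer $n$ of rank $j$ has

$$\tfrac1M\log\pi_n(j)=\min\{0,\ \kappa(h_j-h_{j-1})-1+\sigma_jI_{X,n}\}+o(1).$$

The only other tasks allowed action $j\ge1$ are those of rank $j+1$, or the reader if $j=K$. Their total weight is $O(e^{-(2j+1)M})$. Let $\mathbb E_j$ denote the uniform average over rank $j$. Stationarity and Lemma 3 give

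$$h_j=\max\Big\{e_j,\ \tfrac1M\log\mathbb E_j\exp\big(M\min\{1,\ \kappa(h_j-h_{j-1})+\sigma_jI_{X,n}\}\big)\Big\}+o(1).\tag{10}$$

Here the number $e_j\le-1+o(1)$ accounts for all tasks outside rank $j$.

Define

$$\bar I_j=\frac{\sigma_j}M\log\mathbb E_je^{M\sigma_jI_{X,n}},\qquad t_0=0,\qquad t_j=\frac{\sigma_j\bar I_j-\kappa t_{j-1}}\alpha.$$

Each $\bar I_j$ lies between the extreme inputs and does not depend on the copy. Also $|t_j|\le K\alpha^{-K}\eta=1/3$.

We show by induction that $h_j=t_j+o(1)$. Replace $h_{j-1}$ by $t_{j-1}$ in (10), and hold $e_j$ fixed. As a function of $h_j$, the maximum is a $\kappa$-contraction on $\mathbb R$. At $t_j$, neither the cap $1$ nor the floor $e_j$ changes its value, which is $\kappa(t_j-t_{j-1})+\sigma_j\bar I_j=t_j$. So $t_j$ is the fixed point, and $|h_j-t_j|\le o(1)/\alpha$.

Since $\sigma_j=-\sigma_{j-1}$, the recursion gives $t_K=\alpha^{-1}\sum_j(\kappa/\alpha)^{K-j}\bar I_j$. Finally, (9) gives

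$$y=\frac{\gamma\kappa}{1-\gamma}h_K+o(1)=\frac\gamma{1-\gamma}\sum_{j=1}^K\Big(\frac\kappa\alpha\Big)^{K-j+1}\bar I_j+o(1).$$

The coefficients are positive and sum to $\Gamma_K$. ∎

**Lemma 6.** *Suppose a switch cell is in range and all its writers have input $I+o(1)$. Then every copy has output $\max\{0,\,u+\Gamma_1\min\{0,I\}\}+o(1)$.*

*Proof.* As in (10), $\zeta=z(1)/M$ satisfies
$$\zeta=\max\{e',\ \min\{0,\kappa\zeta+I\}\}+o(1),$$
where $e'\le-2$ accounts for the reader and the idle tasks. The maximum is a $\kappa$-contraction in $\zeta$, with fixed point $\min\{0,I/\alpha\}\ge-1$. Substitute this into (8). ∎

### B.3 Hardness below the threshold

If $\alpha\le1/2$, then $\Gamma_K\to\infty$ as $K\to\infty$. Otherwise,

$$2\Gamma_K\to\frac{2\gamma(1-\alpha)}{(1-\gamma)(2\alpha-1)},$$

which exceeds $1$ because $2\alpha<1+\gamma$. Choose $K$ with $2\Gamma_K>1$. Choose an odd $L$ such that $\Lambda=(2\Gamma_K)^L$ satisfies $\Gamma_1\Lambda\ge10$. Put $u=\eta/(2\Lambda)$.

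For each circuit node $v$, create a switch cell $X_v$, preceded by $L$ layers of two linear cells each.

- The two cells of the first layer have inputs $\pm u\,\ell_v(y/u)$, where $y$ lists the outputs of the switch cells.
- Each later layer has inputs $\pm(y^+-y^-)$, where $y^\pm$ are the outputs of the preceding layer.
- The cell $X_v$ has input $y^+-y^-$ from the last layer.

In each input, the positive coefficients sum to at most $1$, and so do the magnitudes of the negative ones. The graph is bipartite because $L$ is odd, and each cell feeds at most four others. So this is a network, and its number of states is linear in the circuit size.

The network has cycles, so we establish its properties in order.

1. By (8), every switch output lies in $[-o(1),u+o(1)]$. This needs no assumption on its input.
2. By induction and Lemma 5, layer $t$ has inputs of magnitude at most $(2\Gamma_K)^{t-1}u+o(1)$ and outputs of magnitude at most $(2\Gamma_K)^tu/2+o(1)$. Hence all cells are in range, and the copies of each linear cell have equal outputs up to $o(1)$.
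3. The writers of each switch cell therefore have equal inputs up to $o(1)$. By Lemma 6, the copies of $X_v$ have a common output $ux_v+o(1)$.
4. Applying Lemma 5 again, the input of $X_v$ is $\Lambda u\,\ell_v(x)+o(1)$.

Lemma 6 now yields

$$x_v=\max\big\{0,\ 1+\Gamma_1\Lambda\min\{0,\ell_v(x)\}\big\}+o(1).\tag{11}$$

Using (8), we compute $x$ from $\pi_c$ to within $o(1)$ in polynomial time, and the computed vector also satisfies (11). For a large enough constant $E$, Lemma 2 turns it into a solution of the circuit. This proves PPAD-hardness.

### B.4 Exponentially many stationary meta-policies

Use the same construction on $J$ unrelated nodes with $\ell_v(x)=x_v-1/2$. Then $|\mathcal S|=\Theta(J)$. Choose one bit for each node, and modify the loop as follows. When a writer evaluates a copy of $X_v$, it replaces the output $y$ by $\max\{y,3u/4\}$ if the bit is $1$, and by $\min\{y,u/4\}$ if the bit is $0$.

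The modified map is continuous and its action values are bounded. The proof of Lemma 1 therefore gives it a fixed point.

Lemmas 4–6 apply to this fixed point with the modified inputs. Every first-layer writer sees $\ell_v\ge1/4$ if the bit is $1$, and $\ell_v\le-1/4$ if it is $0$. Hence every true output of $X_v$ is $u+o(1)$ or $o(1)$, respectively. The modification is inactive at such outputs, so the policy is stationary for the original loop. The $2^J$ choices give distinct policies. ∎

## C Proof of Theorem 2

Use Appendix A.3 with $K=1$ and the given $k$, so that $N=2e^{3M}$ and $b=e^{-3M}/8$. In every cell all owners are writers, with $a^-=0$, $a^+=1$, $g(0)=0$ and $g(1)=M\theta_X$. The reader is allowed actions $0$ and $1$, with $g(0)=0$ and $g(1)=\kappa M$. In this section, $u=\gamma^{k+1}\kappa/(1-\gamma)$.

Fix an $\varepsilon$-stationary meta-policy, together with its task policies, critics and weights. Drop the task index. Equation (5) gives $\mu\ge\widehat Q(a')-\kappa\log(\pi(a')/\pi_c(a'))$ for every $a'$. This has two consequences:

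$$\pi(a)\le\max\Big\{b,\ e^{(\widehat Q(a)-\widehat Q(a')+\alpha)/\kappa}\,\frac{\pi(a')\,\pi_c(a)}{\pi_c(a')}\Big\}\qquad(a\ne\star),\tag{12}$$

$$1/\pi(a)\ge\widehat Q(0)-\widehat Q(a)+\kappa\log\pi_c(0)\qquad(\text{all }a).\tag{13}$$

For (12), the behavior term in (5) is at most $\alpha$ when $\pi(a)\ge b$. For (13), take $a'=0$ and use $\alpha/\pi(a)+\kappa\log(1/\pi(a))\le1/\pi(a)$.

### C.1 Preliminary bounds

Consider a copy or the sink. For an idle task, $\widehat Q(0)$ exceeds the other entries by $M^2-O(1)$. So (5) gives
$$\alpha b/\pi(0)\le\alpha+\kappa\log(1/\pi_c(0)).$$
Stationarity then yields $\pi_c(0)\big(1+\log(1/\pi_c(0))\big)=\Omega(b)$, and hence $\log\pi_c(0)\ge-O(M)$.

By (13), idle tasks give forbidden actions probability $O(M^{-2})$. Thus sink values are $O(1)$. A second use of stationarity gives $\pi_c(0)=\Omega(1)$.

For a reader, $\widehat Q(1)-\widehat Q(0)=\kappa M+O(1)$, and (13) gives $\pi(\star)=O(M^{-2})$. Its output is therefore

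$$y=u\,\pi(1)+o(1).\tag{14}$$

For a writer, it follows that $\widehat Q(0)=O(M)$ and $\widehat Q(1)-\widehat Q(0)=MI_{X,n}+O(1)$. By (13), it also has $\pi(\star)=o(1)$.

### C.2 Cells act as comparators

At a copy, write $p=\pi_c(1)$. Call a cell *high* if $p\ge e^{-M/2}$ at all its copies, and *low* if $p\le e^{-2M}$ at all its copies. By (12) and (14), all outputs of a high cell are $u+o(1)$, and all outputs of a low cell are $o(1)$.

**Lemma 7.** *If at least half of a cell's writers have input at least $u/10$, the cell is high. If all of them have input at most $-u/10$, it is low.*

*Proof.* In the first case, (12) gives $\pi(0)\le\max\{b,\ e^{-\Omega(M)}\pi(1)/p\}$ for those writers. Since $\pi(\star)=o(1)$, each has $\pi(1)\ge\min\{1/3,\ e^{\Omega(M)}p\}$. Their total weight is $\Omega(1)$, so stationarity forces $p=\Omega(1)$.

In the second case, (12) gives $\pi(1)\le b+o(1)\,p$ for all writers and idle tasks. The reader has weight $O(1/N)$. Hence $p\le e^\varepsilon\big(b+o(1)\,p+O(1/N)\big)$, which gives $p=O(e^{-3M})$. ∎

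### C.3 The reduction

Put $\tau_v=-1$ if $v$ is the second output of a PURIFY gate, and $\tau_v=1$ otherwise. Create two cells $X_v$ and $Y_v$, on opposite sides, for each node $v$.

- The input of $Y_v$ is $\tau_vu\,\ell_v(y/u)$, where $y$ lists the outputs of the $X$ cells.
- The input of $X_v$ is $\tau_v(y_{Y_v}-u/2)$.

Assign $v$ the value $1$ if $X_v$ is high, $0$ if it is low, and $\bot$ otherwise. This assignment can be read directly from $\pi_c$.

Suppose the gate rules force a value on $v$. By (14), all writers of $Y_v$ then see $\ell_v$ with the correct sign and with magnitude at least $1/4-o(1)$. Two applications of Lemma 7 give $X_v$ the required value.

It remains to show that each PURIFY gate has a pure output. The $Y$ cells of its two outputs have the same team of writers. Either at least half of these writers see $y\ge u/2$ at the input node, or at least half see $y\le u/2$. In the first case the first $Y$ cell is high, so the first output is $1$. In the second case the second $Y$ cell is high, so the second output is $0$. The assignment therefore solves the circuit. ∎

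## D Proof of Proposition 2

Following Teh et al. (2017), consider the joint objective

$$\Psi=\frac1N\sum_n\mathbb E_{s\sim d_n^{\pi_n}}\big[r_n(s,\pi_n)-\alpha\,\mathrm{KL}(\pi_n\|\pi_{\beta,n})-\kappa\,\mathrm{KL}(\pi_n\|\pi_c)\big].$$

The inner loop maximizes $\Psi$ over the task policies. By (6), the maximum lies in a fixed interval of length $(1-\gamma)G$.

The outer loop increases $\Psi$ by exactly
$$\kappa\sum_s\bar d(s)\,\mathrm{KL}\big(\pi_c^+(\cdot|s)\,\|\,\pi_c(\cdot|s)\big),\qquad \bar d=\frac1N\sum_nd_n^{\pi_n}\ge(1-\gamma)\mu_{\min}.$$

All iterates lie in $\Pi_0$. So if $\pi_c$ is not $\varepsilon$-stationary, some action probability changes by at least $p_0\varepsilon$. By Pinsker's inequality, $\Psi$ then rises by at least $2\kappa(1-\gamma)\mu_{\min}p_0^2\varepsilon^2$. Dividing $(1-\gamma)G$ by this increment gives the bound. ∎
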